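\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of the learning bound for Pseudo-Labeling Unsupervised Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubourvieux et al.\ bound the target risk of a re-identification model trained on labeled source data and pseudo-labeled target data. Their proof goes through a weighted Hoeffding inequality, and leaves the passage to a uniform bound to a textbook argument. This paper gives a complete proof of about two pages, with the same constants. It rests on three points: (i) The two samples are never pooled, so only i.i.d.\ data are analyzed. (ii) Uniform convergence comes from expanding one product, whose non-constant terms all have mean zero. Markov's inequality is the only tail bound used. (iii) The resulting bound is slightly stronger, and holds for all weightings of the two domains at once.
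\end{abstract}

\section{Introduction}

In Unsupervised Domain Adaptive (UDA) Re-Identification (re-ID), identity labels exist only for a source domain. A common remedy is to generate \emph{pseudo-labels} for the target data and to train on both domains. Dubourvieux et al.\ \cite{dub} model this procedure as binary classification of image pairs with noisy target labels. Their main theorem bounds the excess target risk in terms of the noise, the complexity of the model and the domain gap.

The noise and the domain gap each take a few lines to handle. The real work is to control the empirical risk uniformly over a class of finite Vapnik--Chervonenkis (VC) dimension. In \cite{dub}, a concentration inequality is proved for one classifier, and the reader is referred to \cite{ab} for the uniform version. That argument must then be redone for weighted observations with different distributions. How much of this machinery does the theorem need?

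This paper contributes the following:
\begin{enumerate}
\item A reduction of the theorem to two i.i.d.\ problems, which removes the weighted concentration inequality and its uniform extension.
\item A proof of the i.i.d.\ bound by exact cancellation. It uses no Hoeffding, McDiarmid or Jensen inequality, and no Rademacher variables.
\item A form of the theorem in which the weight of the two domains may depend on the data.
\end{enumerate}

Sec.~\ref{sec:related} credits earlier work and Sec.~\ref{sec:notations} fixes the model. The proof is in Sec.~\ref{sec:bound}, and relies on no cited result. Sec.~\ref{sec:interpretation} compares it with other proofs and draws two consequences.

\section{Related Work}
\label{sec:related}

\subsection{Learning bounds for domain adaptation and noisy labels.}

The bound of \cite{dub} combines the weighted risk bound of Ben-David et al.\ \cite{bd} with the unbiased loss of Natarajan et al.\ \cite{nat}. The short calculations below for the domain gap and for the noise are due to these two papers respectively. The proof scheme of \cite{bd} is still followed in recent work \cite{yao}. Konstantinov and Lampert \cite{kl} give a related multi-source bound in terms of Rademacher complexities.

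\subsection{Proofs of the VC inequality.}

The ghost sample goes back to Vapnik and Chervonenkis \cite{vc}, and the counting lemma to them, Sauer and Shelah \cite{vc,sauer,shelah}. Both are kept here. The shortest earlier arguments we know bound an exponential moment on the ghost sample. Catoni \cite{catoni} does so for non-identically distributed data. Portier \cite{portier} gives a recent elementary version, using Jensen's inequality, random signs and a sub-Gaussian estimate. For sets of empirical measure zero he also uses an exact average, which is the case $t=1$ of our identity \eqref{eq:identity} for binary losses.

Products of linear factors are classical tools as well, from Riesz products to Azuma's multiplicative systems \cite{azuma}. Jang et al.\ \cite{jang} derive PAC-Bayes bounds from such a product and from the inequality \eqref{eq:log} below, and the last step of our Lemma~2 is the same as theirs. Wang and Mao \cite{wm} bet on loss differences in a double sample. Li, Han and Jun \cite[Lemma 21]{lhj} prove a uniform Bernstein inequality by averaging over swaps with a ghost sample. We know only the outline of that proof, and claim no priority over it for Lemma~2.

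Our contribution is to sum the linear product over the label patterns of a double sample, and to obtain the whole theorem of \cite{dub} from the resulting identity.

\section{Notations and concepts for the learning bound}
\label{sec:notations}

The model is that of \cite{dub}.

\subsection{Definitions for the re-ID problem.}

An input $x\in\mathcal X$ is a pair of images, and its label in $\{-1,1\}$ tells whether the identities agree. The class $\cH$ of measurable classifiers $\mathcal X\to\{-1,1\}$ has finite VC dimension $d$. The loss is $\cL(a,y)=M\mathbf 1_{a\ne y}$, with $M>0$. Each domain $D\in\{S,T\}$ has an input law $\mathcal D_D$ and a labeling function $f_D$. We write
\[
\epsilon_D(h,h')=\E_{x\sim\mathcal D_D}\,\cL(h(x),h'(x)),\qquad \epsilon_D(h)=\epsilon_D(h,f_D).
\]
As usual, we assume that the set of tuples on which $\cH$ realizes a given sign pattern is measurable. This is automatic for countable $\cH$, and Sec.~\ref{sec:measurability} explains how to do without it.

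\subsection{Measuring the domain gap.}

Let $h_T^*$ minimize $\epsilon_T$ over $\cH$. Let $h^*$ minimize $\epsilon_S+\epsilon_T$ over $\cH$, with minimum value $\lambda$. Set
\[
d_{\cH\Delta\cH}=2\sup_{h,h'\in\cH}\Big|\Pr_{\mathcal D_S}[h\ne h']-\Pr_{\mathcal D_T}[h\ne h']\Big|,
\qquad \Delta=\frac M2\,d_{\cH\Delta\cH}+\lambda .
\]
In each domain, the triangle inequality gives $|\epsilon_D(h)-\epsilon_D(h,h^*)|\le\epsilon_D(h^*)$. By definition, $|\epsilon_S(h,h^*)-\epsilon_T(h,h^*)|\le\frac M2d_{\cH\Delta\cH}$. Adding these three inequalities,
\begin{equation}\label{eq:gap}
|\epsilon_S(h)-\epsilon_T(h)|\le\Delta\qquad\text{for all }h\in\cH .
\end{equation}

\subsection{Modeling the pseudo-labels.}

Given a target input with true label $y$, its pseudo-label equals $-y$ with probability $\rho_y$, and $y$ otherwise. We assume $\kappa=1-\rho_{+1}-\rho_{-1}>0$. The corrected loss is
\[
\tilde\cL(a,y)=\frac{(1-\rho_{-y})\,\cL(a,y)-\rho_y\,\cL(a,-y)}{\kappa}.
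\]
Its numerator is a difference of two numbers in $[0,M]$, so $|\tilde\cL|\le M/\kappa$. It is unbiased, because the terms in $\cL(a,-y)$ cancel in
\begin{equation}\label{eq:unbiased}
\begin{aligned}
(1-\rho_y)\tilde\cL(a,y)+\rho_y\tilde\cL(a,-y)
&=\frac{(1-\rho_y)(1-\rho_{-y})-\rho_y\rho_{-y}}{\kappa}\,\cL(a,y)\\
&=\cL(a,y).
\end{aligned}
\end{equation}

\section{Establishing the Learning Bound}
\label{sec:bound}

The learner receives $\beta m$ i.i.d.\ pseudo-labeled target examples and $(1-\beta)m$ i.i.d.\ labeled source examples, where $0<\beta<1$. Let $\tilde\epsilon_T(h)$ be the average of $\tilde\cL$ on the first sample, and $\hat\epsilon_S(h)$ the average of $\cL$ on the second. For a weight $\alpha\in[0,1]$, the learned model $\hat h$ minimizes
\[
\hat\epsilon_\alpha=\alpha\,\tilde\epsilon_T+(1-\alpha)\,\hat\epsilon_S
\]
over $\cH$. We count label patterns in Lemma~1, bound the deviation on one sample in Lemma~2, and then apply this bound to each domain.

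\subsection{Preliminary lemmas.}

A set $A\subseteq\{-1,1\}^k$ \emph{shatters} a set of coordinates if every sign pattern on those coordinates occurs in $A$. The first lemma and its proof are standard \cite{vc,sauer,shelah}.

\medskip
\noindent\textbf{Lemma 1 (L1).} If $A\subseteq\{-1,1\}^k$ shatters no $d+1$ coordinates, then $|A|\le(k+1)^d$.

\begin{proof}
If $k=0$ or $d=0$, then $|A|\le1$. Otherwise, let $U$ and $V$ be the sets of words of length $k-1$ that have, respectively, at least one and exactly two extensions in $A$. Then $U$ shatters no $d+1$ coordinates. Also $V$ shatters no $d$ coordinates, since $A$ would shatter them together with the last one. By induction on $k$, we get $|A|=|U|+|V|\le k^d+k^{d-1}\le(k+1)^d$.
\end{proof}

The next lemma contains all the probability in the argument. It uses the inequality
\begin{equation}\label{eq:log}
1+u\ge e^{u-u^2}\qquad(u\ge-1/2).
\end{equation}
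Indeed, $\log(1+u)-u+u^2$ vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$ for $u>-1/2$.

\medskip
\noindent\textbf{Lemma 2 (L2).} Let $(x_i,y_i)_{i\le n}$ be i.i.d.\ in $\mathcal X\times\{-1,1\}$. Let $\ell$ map $\{-1,1\}^2$ into an interval of length $r>0$, and put
\[
\epsilon(h)=\E\,\ell(h(x_1),y_1),\qquad \hat\epsilon(h)=\frac1n\sum_{i=1}^n\ell(h(x_i),y_i).
\]
For any $K>0$, with probability at least $1-2(2n+1)^de^{-K}$,
\[
|\epsilon(h)-\hat\epsilon(h)|\le2r\sqrt{K/n}\qquad\text{for all }h\in\cH .
\]

\begin{proof}
Shift and rescale so that $\ell$ takes values in $[0,1]$ and $r=1$. Put $t=\sqrt{K/n}$. We may assume $t<1/2$, as the claim is otherwise trivial.

Take an independent copy $(x_i',y_i')_{i\le n}$ of the sample. Let $A$ be the set of patterns
\[
a=(a_i,a_i')_{i\le n}=\big(h(x_i),h(x_i')\big)_{i\le n},\qquad h\in\cH .
\]
With $D_i(a)=\ell(a_i',y_i')-\ell(a_i,y_i)\in[-1,1]$, define and expand
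\[
P=\sum_{a\in A}\prod_{i=1}^n\big(1+tD_i(a)\big)
=|A|+\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}t^{|I|}\sum_{a\in A}\prod_{i\in I}D_i(a).
\]
Fix $I$ and some $j\in I$, and exchange $(x_j,y_j)$ with $(x_j',y_j')$. This exchanges $a_j$ with $a_j'$ in every pattern, so it negates $D_j$ and leaves the other $D_i$ unchanged. The term indexed by $I$ therefore changes sign. The exchange preserves the law of the data, so this term has mean zero. Hence, by Lemma~1,
\begin{equation}\label{eq:identity}
\E P=\E|A|\le(2n+1)^d .
\end{equation}

Let $\E'$ denote expectation over the copy alone. All the products in $P$ are nonnegative, so for any $h\in\cH$ we may keep only the one given by the pattern of $h$. For a fixed original sample, its factors are independent. Using \eqref{eq:log}, we obtain
\[
\E'P\ \ge\ \prod_{i=1}^n\Big(1+t\big[\epsilon(h)-\ell(h(x_i),y_i)\big]\Big)
\ \ge\ \exp\Big(nt\big[\epsilon(h)-\hat\epsilon(h)\big]-nt^2\Big).
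\]
The left side does not depend on $h$. By \eqref{eq:identity} and Markov's inequality, it is at most $e^K=e^{nt^2}$ outside an event of probability at most $(2n+1)^de^{-K}$. Outside that event, $\epsilon(h)-\hat\epsilon(h)\le2t$ for all $h$. The same argument for $1-\ell$ gives the other side.
\end{proof}

\subsection{The learning bound.}

For $0<\delta<1$, put $K=d\log(2(m+1))+\log(8/\delta)$. The noise, complexity and domain discrepancy terms of \cite{dub} are
\[
\mathcal N=\sqrt{\frac{4\alpha^2}{\beta\kappa^2}+\frac{(1-\alpha)^2}{1-\beta}},\qquad
\mathcal C=\sqrt{\frac{2K}{m}},\qquad
\mathcal{DD}=(1-\alpha)\Delta .
\]
We also introduce one error term for each domain:
\[
B_T=\frac{4M}{\kappa}\sqrt{\frac{K}{\beta m}},\qquad
B_S=2M\sqrt{\frac{K}{(1-\beta)m}}+\Delta .
\]

\noindent\textbf{Theorem.} With probability at least $1-\delta$, for all $\alpha\in[0,1]$ and all minimizers $\hat h$ of $\hat\epsilon_\alpha$,
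\begin{equation}\label{eq:main}
\epsilon_T(\hat h)-\epsilon_T(h_T^*)\ \le\ 2\alpha B_T+2(1-\alpha)B_S\ \le\ 4M\,\mathcal N\,\mathcal C+2\,\mathcal{DD}.
\end{equation}

\begin{proof}
Apply Lemma~2 to the target sample with $\ell=\tilde\cL$ and $r=2M/\kappa$. By \eqref{eq:unbiased}, the expected loss is $\epsilon_T(h)$. Apply it also to the source sample with $\ell=\cL$ and $r=M$, and use \eqref{eq:gap}. The two failure probabilities sum to at most $4(2m+1)^de^{-K}\le\delta$. Outside these events, every $h\in\cH$ satisfies
\[
|\tilde\epsilon_T(h)-\epsilon_T(h)|\le B_T,\qquad |\hat\epsilon_S(h)-\epsilon_T(h)|\le B_S .
\]
Thus $|\hat\epsilon_\alpha(h)-\epsilon_T(h)|\le B$, where $B=\alpha B_T+(1-\alpha)B_S$, and so
\[
\epsilon_T(\hat h)\le\hat\epsilon_\alpha(\hat h)+B\le\hat\epsilon_\alpha(h_T^*)+B\le\epsilon_T(h_T^*)+2B .
\]
Finally, since $u+v\le\sqrt{2(u^2+v^2)}$,
\[
2B=4M\sqrt{\frac Km}\left(\frac{2\alpha}{\kappa\sqrt\beta}+\frac{1-\alpha}{\sqrt{1-\beta}}\right)+2(1-\alpha)\Delta
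\le4M\,\mathcal N\,\mathcal C+2\,\mathcal{DD}.\qedhere
\]
\end{proof}

The outer inequality of \eqref{eq:main} is the main theorem of \cite{dub}. The statement printed there has $1-\alpha^2$ in $\mathcal N$, whereas its proof has $(1-\alpha)^2$. Since $(1-\alpha)^2\le1-\alpha^2$ on $[0,1]$, both versions follow. For the endpoint cases $\alpha=\beta\in\{0,1\}$, omit the empty sample and its term.

\section{Interpretation of the proof and of the bound.}
\label{sec:interpretation}

\subsection{What has been simplified.}

With target data only and no noise, the theorem is a VC bound for empirical risk minimization. Any complete proof must therefore establish such a bound. Tab.~\ref{tab:routes} lists what each route uses for this purpose, besides the ghost sample, the counting lemma and Markov's inequality.

\begin{table}[h]
\centering
\small
\caption{Further tools used by each route to uniform convergence.}
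\label{tab:routes}
\begin{tabular}{@{}p{0.32\linewidth}p{0.62\linewidth}@{}}
\toprule
Route & Tools\\
\midrule
Pooled sample \cite{dub,bd,ab} & Weighted Hoeffding inequality, symmetrization of tail probabilities, random swaps\\
Rademacher complexity, as in \cite{kl} & McDiarmid's inequality, symmetrization, and Massart's lemma to reach a VC bound\\
Exponential moment \cite{catoni,portier} & Jensen's inequality, averaging over random signs or permutations, a sub-Gaussian moment estimate\\
This paper & Expansion of a product, inequality \eqref{eq:log}\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from linearity. Each factor $1+tD_i$ is affine in the ghost loss, so the ghost sample integrates out exactly. Each non-constant term is odd under one exchange, so $\E P$ is computed exactly. The only analytic estimate, \eqref{eq:log}, is deterministic.

Treating the domains separately costs a factor of at most $\sqrt2$ in the last line of the proof. Lemma~2 absorbs this cost, because its constant is $2$ where the textbook argument \cite{ab} gives $\sqrt8$. We make no claim that $2$ is optimal; exponential moments can give less.

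\subsection{The weight $\alpha$.}

The good event in the theorem does not depend on $\alpha$. The weight can therefore be tuned on the training data with no extra term in the bound.

Moreover, the middle expression in \eqref{eq:main} is affine in $\alpha$. The bound of \cite{dub} is thus never smaller than $2\min(B_S,B_T)$, which is the guarantee for the better of source-only and target-only training. By itself, that bound cannot certify a gain from mixing the domains. This is a limit of the bound, and does not contradict the experimental gains reported in \cite{dub}.

\subsection{Measurability.}
\label{sec:measurability}

For a fixed $\alpha$ and independent source and target samples, the measurability assumption on $\cH$ can be dropped. It suffices that $\hat h(x)$ be jointly measurable in the training data and $x$. We follow the learner on a double sample, as in \cite{sz}.

When applying Lemma~2 to one domain, condition on the sample from the other. Let $A$ contain only the patterns of $h_T^*$ and of the at most $2^n$ classifiers learned after replacing a subset of the examples by their copies. This set is measurable, obeys Lemma~1, and transforms under exchanges as before. It contains the patterns of $\hat h$ and $h_T^*$ for every value of the copy. The proof of Lemma~2 then bounds the deviations of these two classifiers, and the proof of the theorem uses no others.

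\section{Conclusion}

The Pseudo-Labeling bound of Dubourvieux et al.\ follows, with its original constants, from one i.i.d.\ lemma applied twice. That lemma rests on the identity $\E P=\E|A|$, which is proved by expanding a product and exchanging two examples. The resulting proof is self-contained, and shows in addition that the bound holds for all domain weights at once.

\end{document}
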